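# Polylogarithmic Speedup Bounds and Time-Triggered Enhancements for ROS 2 Multi-threaded Executors

Claude

*Autonomous unpublished manuscript*

**Abstract.** ROS 2 multi-threaded executors run processing chains non-preemptively, subject to mutually-exclusive callback groups. Existing analyses bound response times under particular executors, but do not say how far these executors are from the best possible one. We study this question for independent sporadic chains on $m$ threads with dedicated cores and no overheads. No work-conserving executor comes within any finite speed factor of an optimal online executor. In contrast, we give a polynomial-time test that either proves that no online executor meets all deadlines, or guarantees that a time-triggered executor does so on the same $m$ threads at speed $O(\log^2 n)$, where $n$ is the number of callbacks. This holds for arbitrary deadlines, periods, execution times and groups. If no deadline is shorter than its period, the factor is $O(\log^2L)$, where $L$ is the maximum chain length. If, in addition, no chain enters a group twice, speed $O(\log L)$ suffices on $2m$ threads. The last factor is optimal relative to the necessary conditions that we use.

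## I. Introduction

Applications of the Robot Operating System 2 (ROS 2) are built from callbacks, which form *processing chains* with end-to-end deadlines. A multi-threaded executor dispatches the callbacks to a pool of threads. A callback keeps its thread until it finishes, and callbacks in the same mutually-exclusive group cannot overlap.

Sobhani, Choi and Kim [1] developed a response-time analysis for this setting, including arbitrary deadlines and callback groups, and proposed a priority-driven executor. Their experiments show low schedulability at moderate utilization. In their case study, a mutually-exclusive group leaves some chains without a finite bound under the default executor. Such losses could be due to the analysis, the executor, or the workload itself. This raises a basic question: *which chain sets can be served by any executor at all, and how close to that limit can a tractable test come?*

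We answer in terms of the *speedup factor*, the increase in processor speed that lets a method handle every system that an optimal online executor can handle. Our contributions are as follows.

- We show that work-conserving executors, which include both executors modeled in [1], have no finite speedup factor. The factor is $\Omega(L)$ even if every callback is shorter than every deadline (Sec. IV).
- We derive necessary conditions that bind every online executor, and turn them into a polynomial-time test (Secs. V-B and V-C).
- We introduce *nested processing windows*, a time-triggered scheme that serves all time scales at once. It schedules every accepted system on $m$ threads at speed $O(\log^2 n)$, or $O(\log^2L)$ if deadlines are at least periods (Secs. V-D and V-E). This is our main result.
- For deadlines at least periods and chains that enter each group at most once, we reduce the speed to $O(\log L)$ on $2m$ threads (Sec. V-F). Our necessary conditions cannot certify less (Sec. VI).

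The factors do not depend on the number of threads or on the ratios between timing parameters. The results are asymptotic: the constants are large, and the dispatch table has pseudo-polynomial size.

## II. Related Work

Timing analysis of ROS 2 began with single-threaded executors [2], [3], [4]. Jiang et al. [5] and Sobhani et al. [1] treated multi-threaded executors. Teper et al. [6] showed that the standard implementation can starve callbacks, a case that those analyses missed. Arafat et al. [7] studied dynamic priorities with shared resources. A recent survey is [8]. These works analyze specific policies and do not bound their distance from an optimal executor.

Speedup factors are known for preemptive multiprocessor scheduling with one critical section per job [9], [10]. For several critical sections, Chen et al. [11] obtained approximation bounds by a reduction to job shops. Their bounds apply to frame-based tasks, which share one period and are released together. Tests for global non-preemptive scheduling, such as [12], depend on the ratio between the longest execution time and the shortest period. To our knowledge, no polylogarithmic speedup factor was known for sporadic chains with unrelated periods and multiple critical sections.

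Our techniques draw on job-shop scheduling, where all jobs are present at time zero. Random delays were combined with the local lemma by Leighton, Maggs and Rao [13]. Shmoys, Stein and Wein [14] grouped operations by length. Feige and Scheideler [15] proved nearly tight bounds for acyclic shops. A recent paper [16] obtains a logarithmic bound for flow shops by shifting blocks of consecutive operations according to vector-balancing signs, and Sec. V-F uses that device. Andrews et al. [17] treated recurring sessions, but with unit-length packets and no shared thread pool. The ingredients specific to our setting are the thread condition of Sec. V-B and the window structure of Sec. V-D.

## III. Background and System Model

### A. ROS 2 Executors

The standard executor collects ready callbacks at *polling points* and runs them during the *processing window* that follows. Polling is triggered when a thread finds nothing to run. The priority-driven executor of [1] polls before every dispatch. In our executor, processing windows open at precomputed times.

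### B. System Model

We follow [1], with continuous time, sporadic releases and a dedicated core for each thread. Logarithms written $\log$ are base 2.

**Callbacks.** A callback $\tau$ has worst-case execution time (WCET) $E_\tau>0$ and belongs to one chain. It is either reentrant or a member of one mutually-exclusive group, simply called a *group*. No two callback instances from the same group may execute at the same time.

**Chains.** The system $\Gamma$ is a set of chains. A chain $C$ is a sequence of callbacks with total WCET $E_C$. Its instances are released at least $T_C$ apart. Each instance must execute the callbacks in order within $D_C$ of its release. We write $T_\tau,D_\tau$ for the parameters of the chain of $\tau$. There are at most $n$ callbacks in total and at most $L$ per chain, where $n\ge L\ge2$. A chain is *simple* if it has at most one callback in each group.

**Executors.** An executor is any deterministic rule that starts callbacks non-preemptively on $m$ threads. It knows all parameters and may idle, but it does not know future releases. At *speed* $\sigma$, all execution times are divided by $\sigma$. The system is *feasible* on $m$ threads if some executor meets all deadlines at speed 1, for all legal releases and execution times.

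An executor is *work-conserving* if no thread idles while a ready callback is allowed to start. It is *time-triggered* if it starts callbacks according to a fixed periodic table, skipping entries for which no instance is present.

## IV. Challenges in Multi-threaded Executor Design

We first show that changing priorities cannot give a good speedup factor.

**Theorem 1.** *Consider a work-conserving executor with $m\ge2$ threads and speed $\sigma$.*

1. *It misses a deadline on some system of single-callback chains without groups that is feasible on two threads.*
2. *If $\sigma\le(L-1)/3$, it misses a deadline on some system of simple chains that is feasible on one thread and in which every WCET is below every deadline.*

*In both systems, $D_C=T_C$ for all chains.*

*Proof.* (1) Take $m$ long chains with WCET $3\sigma$ and deadline $3\sigma m$, and a short chain with WCET and deadline 1. One thread can serve the long chains in FIFO order, and another the short chain. Now release the long chains at time 0 and the short chain at time 1. A work-conserving executor has no free thread before time 3.

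(2) Chain $C_0$ has deadline 3 and $L$ callbacks of WCET $1/L$, in groups $G_1,\dots,G_L$. For $1\le j\le L$, chain $C_j$ has deadline $2L+1$ and one callback of WCET 1 in $G_j$. One thread suffices: it alternates unit slots for $C_0$ with unit slots that rotate through $C_1,\dots,C_L$.

Release $C_0$ at time 0, and $C_{j+1}$ at time $(j-1)/\sigma$ for $1\le j<L$. By induction, the $j$th callback of $C_0$ starts together with $C_{j+1}$, which holds $G_{j+1}$ until time $j/\sigma$. The last callback of $C_0$ therefore starts at $(L-1)/\sigma\ge3$. ∎

An executor must therefore insert idle time. Job-shop algorithms do so by running long operations together while short operations wait. With recurring chains, many deadlines of a fast chain can fall inside one long callback. Fast chains must keep running during it, and they may in turn block still faster chains. We need to determine how many threads this nesting requires and to support it without a loss that grows with its depth.

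## V. Proposed Scheduling Framework

We review three rounding tools, derive necessary conditions, and assign callbacks to threads. We then reduce scheduling to the choice of one time interval per callback instance, and make that choice in two ways.

### A. Review of Rounding Tools

**Lemma 1** (Karp et al. [20]). *Each of finitely many items has a probability distribution on finitely many options. Every option is a nonnegative vector of $\ell_1$-norm at most $b$. One can select one option per item so that each coordinate of the sum exceeds its expectation by at most $b$.*

*Proof.* Consider the polytope of distributions $y$ in which each coordinate is at most its original expectation. Take a vertex and permanently fix its integral variables. Suppose $F>0$ fractional variables remain, belonging to $q$ items. Then at least $F-q\ge1$ coordinate constraints remain. Raising all fractional variables to 1 would increase the coordinates by at most $b\sum(1-y)=b(F-q)$ in total. Hence some remaining constraint can never be violated by more than $b$. Drop it and repeat. ∎

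The next lemma is a form of sparse rounding by the local lemma; compare [21].

**Lemma 2.** *Let $\Lambda\ge64$ be an integer, and let the variables $\theta_\nu$ be independent, each uniform on at most $\Lambda$ values. Consider finitely many sums $Y=\sum_\nu Y_\nu(\theta_\nu)$ with $0\le Y_\nu\le b_Y$. If each variable occurs in at most $\Lambda^3$ sums, some outcome satisfies $Y\le3\,\mathbb EY+6b_Y\ln\Lambda$ for every $Y$.*

*Proof.* Sort the nonzero terms of each sum by decreasing maximum value. Cut them into chunks of $\Lambda^2$ terms, the last possibly shorter. For a chunk with sum $Z$ and largest maximum $b$, we have $\mathbb Ee^{Z/b}\le e^{(e-1)\mathbb EZ/b}$. Thus the event $Z>2\,\mathbb EZ+6b\ln\Lambda$ has probability at most $\Lambda^{-6}$. It shares variables with at most $\Lambda^5$ such events, counting itself. Since $e\Lambda^{-6}\Lambda^5\le1$, the Lovász local lemma gives an outcome avoiding all of them.

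The maximum of a term is at most $\Lambda$ times its mean. So the value $b$ of each chunk after the first is at most $1/\Lambda$ times the expected sum of the preceding chunk. The values $b$ therefore add up to at most $b_Y+\mathbb EY/\Lambda$. Sum over the chunks and use $6\ln\Lambda\le\Lambda$. ∎

The last tool is the recently proved Komlós conjecture. Only Sec. V-F uses it.

**Lemma 3** (Guo, Fang and Lu [22, Thm. 1.1]; see also [23]). *For finitely many real vectors $v_i$ with $\|v_i\|_2\le1$, there are signs $\varepsilon_i\in\{-1,1\}$ with $\|\sum_i\varepsilon_iv_i\|_\infty<3\sqrt{2\pi}$.*

### B. Necessary Conditions

**Def. 1.** For a nonempty set $S$ of callbacks, let

$$\Delta(S)=\max_{\tau\in S}D_\tau,\qquad \mathrm{load}(S)=\sum_{\tau\in S}\frac{E_\tau}{\min(\Delta(S),T_\tau)}.$$

A *tower* is a sequence $S_1,\dots,S_p$ of nonempty sets such that, for $i<p$, every WCET in $S_i$ exceeds $4\Delta(S_{i+1})$. Its *height* is $\sum_i\lceil\mathrm{load}(S_i)/4\rceil$.

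**Lemma 4.** *If $\Gamma$ is feasible on $m$ threads, then:*

- **(N1)** *$E_C\le D_C$ for every chain.*
- **(N2)** *$\mathrm{load}(S)\le2$ for every nonempty subset $S$ of a group.*
- **(N3)** *$E_\tau\le D_{\tau'}$ whenever $\tau$ and $\tau'$ share a group.*
- **(N4)** *Every tower has height at most $m$.*

*Proof.* Fix an executor that meets all deadlines, and let every callback run for its WCET. (N1) is immediate.

Suppose the chains that meet $S$ are released periodically from time $s$. The instances released in $[s,s+\Delta(S)]$ contain at least $\Delta(S)\,\mathrm{load}(S)$ units of work from $S$. All of it is executed in $[s,s+2\Delta(S)]$. This proves (N2).

For callbacks of the same chain, (N3) follows from (N1). Otherwise, release the chain of $\tau'$ arbitrarily soon after $\tau$ starts.

For (N4), we use nested releases, as in lower bounds for online machine minimization [19]. Write $\Delta_i=\Delta(S_i)$. By (N1), every deadline in $S_i$ exceeds $\Delta_{i+1}$, so different sets of the tower involve different chains.

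Stage $i$ starts releasing the chains of $S_i$ periodically at a time $s_i$, with $s_1=0$. Consider the schedule produced by stages $1,\dots,i$. In $[s_i,s_i+2\Delta_i]$, callbacks of $S_i$ spend at least $\Delta_i\,\mathrm{load}(S_i)/2$ time units in the first halves of their executions. Hence at some time $t_i$ in this interval, at least $\lceil\mathrm{load}(S_i)/4\rceil$ of the instances that finish in the interval are in their first halves.

If $i<p$, each of them has more than $2\Delta_{i+1}$ time units left. Choose $s_{i+1}>t_i$ so that they all run throughout $[s_{i+1},s_{i+1}+2\Delta_{i+1}]$. Adding stage $i+1$ changes no decision made up to $t_i$, and these callbacks cannot be preempted. The intervals of the stages are nested, so at $t_p$ the selected callbacks of all stages are running. ∎

### C. Schedulability Test and Thread Assignment

Distribute the instances of each chain $C$ round-robin over $\lceil D_C/T_C\rceil$ copies of the chain, called *lanes*. Releases in a lane are then at least $D_C$ apart. The copy of $\tau$ in one lane is an *item* of *weight* $E_\tau/D_\tau$. Let $\mathrm{wt}(S)$ be the total weight of all items of the callbacks in $S$. Put

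$$\gamma=\begin{cases}2&\text{if }D_C\ge T_C\text{ for all }C,\\ 2\lceil\log n\rceil+7&\text{otherwise.}\end{cases}$$

**Lemma 5.** *Every nonempty set $S$ of callbacks has a tower of subsets whose loads add up to at least $(\mathrm{wt}(S)-1)/\gamma$.*

*Proof.* The items of $\tau$ weigh at most $E_\tau/T_\tau+E_\tau/D_\tau$ together, and $\sum_{\tau\in S}E_\tau/T_\tau\le\mathrm{load}(S)$. If deadlines are at least periods, then $\mathrm{wt}(S)\le2\,\mathrm{load}(S)$, and $S$ alone is the tower.

In general, the callbacks with $E_\tau\le D_\tau/n$ contribute at most 1 to $\sum E_\tau/D_\tau$. Put each other callback in a set $H_j$, where $2^j\le D_\tau<2^{j+1}$. Summing over the nonempty $H_j$,

$$\mathrm{wt}(S)\le\mathrm{load}(S)+1+2\sum_j\mathrm{load}(H_j).$$

Let $\eta=\lceil\log n\rceil+3$. If $j'\ge j+\eta$, every WCET in $H_{j'}$ exceeds $2^{j'}/n\ge2^{j+3}>4\Delta(H_j)$. So the sets $H_j$ in each residue class modulo $\eta$ form a tower. Since $\gamma=1+2\eta$, either $S$ or one of these towers has the required load. ∎

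> **Algorithm 1: Test and thread assignment**
>
> 1. Reject if (N1) or (N3) fails, or if $\mathrm{wt}(G)>3\gamma$ for some group $G$.
> 2. While unassigned items remain, open the next thread $i$, rejecting if $i>m$, and do the following:
>    - Let $y_i$ be the smallest deadline of an unassigned item.
>    - Scan the unassigned items of WCET at most $4y_i$ by nondecreasing deadline. Assign them to thread $i$ until its weight reaches $6\gamma$ or the scan ends.
> 3. Accept.

Items of the same callback can be assigned in bulk. The running time is therefore polynomial in $m$ and the input length.

A *resource* is a thread or a group. Each item uses its thread and, unless it is reentrant, its group.

**Lemma 6.** *If (N1)–(N4) hold, Algorithm 1 accepts. Whenever it accepts:*

- **(R1)** *$E_C\le D_C$ for every chain.*
- **(R2)** *On each resource, every WCET is at most four times every deadline.*
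- **(R3)** *The items on each resource weigh at most $7\gamma$ in total.*

*Proof.* (R1)–(R3) follow from the algorithm, since an item weighs at most 1.

Assume (N1)–(N4). By (N3), a tower inside a group consists of one set. Lemma 5 and (N2) then give $\mathrm{wt}(G)\le2\gamma+1$, so step 1 passes. Run step 2 without the limit on threads. The first item of thread $i$ has deadline $y_i$.

We show by induction that, for each opened thread $b$, there is a tower of height at least $b$ whose deadlines are at most $y_b$. Call a thread before $b$ *saturated* if its weight is at least $6\gamma$ and all its deadlines are at most $y_b$. Let $a\le b$ be the least index such that threads $a,\dots,b-1$ are all saturated. Let $S$ consist of the callbacks with an item on these threads, together with the callback of the first item of thread $b$.

The set $S$ contains a tower of height at least $b-a+1$. If $a=b$, take $S$ itself. Otherwise, Lemma 5 gives a tower of total load at least $(6\gamma(b-a)-1)/\gamma>4(b-a)$.

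If $a=1$, we are done. Otherwise thread $a-1$ is not saturated, so it either exhausted its scan or took an item with deadline above $y_b$. In both cases it left behind no item with WCET at most $4y_{a-1}$ and deadline at most $y_b$. Hence every WCET in $S$ exceeds $4y_{a-1}$, and we can append the tower for thread $a-1$. This completes the induction. By (N4), at most $m$ threads are opened. ∎

### D. Nested Processing Windows

Assume an assignment of items to threads that satisfies (R1) and (R2). Let $h=\lceil\log L\rceil+6$ and $\Lambda=2^h$. For an integer $r$ with $2^r\ge2h$, let $\beta>2$ solve $2/\beta+\beta^{-r}=1$, and put $\delta=\beta^{-r}$. Since $2/\beta=1-\delta$ and $\delta\le2^{-r}$,

$$\beta\le3,\qquad(\beta/2)^h\le2,\qquad\delta=2^{-r}(1-\delta)^r\ge2^{-r-1}.\tag{1}$$

**Def. 2.** A *block* of level $k\in\mathbb Z$ is a half-open time interval of length $\beta^k$. It is divided into three consecutive blocks: its *window*, of level $k-r$, followed by two *branches*, of level $k-1$.

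The *frame level* $d_C$ of a chain is the largest integer $d$ with $3\beta^d\le D_C$. We tile $[0,\infty)$ with *top blocks* of level $\max_Cd_C$ and subdivide them recursively. Any two blocks are nested or disjoint.

A callback will execute in the window of a block whose level matches its WCET. Because the window is itself a block, faster chains can continue inside it on other resources.

**Lemma 7.** *Every block of level $j\ge k$ is a concatenation of level-$k$ blocks, each preceded by a possibly empty gap shorter than $\beta^k$.*

*Proof.* Use induction on $j$; the case $j=k$ is trivial. For $k<j<k+r$, the first gap has length $\sum_{i=k+1}^j\beta^{i-r}<\beta^k$, and all other gaps are gaps of the two branches. For $j\ge k+r$, the hypothesis applies to all three parts. ∎

The level-$d_C$ blocks are the *frames* of each lane of $C$. An instance is served in the first frame that starts at or after its release. By Lemma 7, this frame ends less than $3\beta^{d_C}\le D_C$ after the release. In particular, different instances of a lane get different frames.

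It thus suffices to reserve time for one instance in every frame of every lane. We do so for one top block and repeat the table. A *job* is a pair of an item and a frame of its lane in this top block. Jobs inherit the parameters of their callbacks.

For a callback $\tau$ of $C$, with $d=d_C$ and $\mu=3456$, define:

- its *size level* $k_\tau$, the least integer $k$ with $E_\tau\le\mu\beta^k$;
- its *ticket level* $w_\tau$, the least integer $w$ with $2^{w-d}\ge\max\{2^{-h},E_\tau/(64E_C)\}$;
- its *density* $a_\tau=\beta^{k_\tau-w_\tau}$.

For any chain $C'$, we have $\beta^{k_\tau}<3E_\tau/\mu$ and $\beta^{d_{C'}}>D_{C'}/9$. Hence

$$\beta^{k_\tau-d_{C'}}\le\frac{E_\tau}{128D_{C'}}.\tag{2}$$

Let $x_\rho$ be the largest size level on resource $\rho$. By (2) and (R2),

$$x_\rho<d_{C'}\quad\text{for every chain }C'\text{ with an item on }\rho.\tag{3}$$

The definition of $w_\tau$ gives

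$$d-h\le w_\tau\le d-6,\qquad\sum_{\tau\in C}2^{w_\tau-d}\le\frac3{64}.\tag{4}$$

Finally, (1) and (2) give

$$a_\tau2^{w_\tau-d}=\beta^{k_\tau-d}(\beta/2)^{d-w_\tau}\le\frac{E_\tau}{64D_C},\qquad\text{and so}\qquad a_\tau\le\frac{E_C}{D_C}\le1.\tag{5}$$

In particular, $k_\tau\le w_\tau$.

**Def. 3.** A *ticket assignment* gives each job $J$ a block $W_J$ of level $w_J$, reached from its frame by taking branches only. The tickets of one lane in one frame must be disjoint and in chain order. Let $f_{\rho,k}(t)$ be the sum of $a_J$ over the jobs $J$ that use $\rho$, have size level $k$, and satisfy $t\in W_J$.

**Lemma 8.** *Let $A\ge h$ and $A'\ge1$, and let $r$ be the least integer with $2^r\ge32(A+6)$. Suppose a ticket assignment satisfies*

$$\sum_kf_{\rho,k}(t)\le A\qquad\text{and}\qquad\max_k f_{\rho,k}(t)\le A'$$

*for all $\rho$ and $t$. Then a time-triggered executor meets all deadlines at speed $O(AA')$.*

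*Proof.* We place each job $J$ in a block of level $k_J$ inside $W_J$, handling the size levels in decreasing order. A block is *occupied* for $\rho$ if a job using $\rho$ has been placed in exactly that block. A level-$k_J$ block in $W_J$ is *available* to $J$ unless it lies in the window of a block occupied for a resource of $J$.

For a block $I$ of level $j\ge k$, let $N_{\rho,k}(I)$ count the jobs on $\rho$ of size level $k$ placed within $I$. For every completed level $k$, we maintain

$$N_{\rho,k}(I)\le4\beta^{-k}\int_If_{\rho,k}(t)\,dt+7\beta^{(j-k)/2}.\tag{6}$$

*Available blocks.* Let $J$ have size level $k$ and ticket $W$ of level $w$. Suppose (6) holds for all higher levels, and let $\rho$ be a resource of $J$.

A window containing $W$ contains the whole frame of $J$, because $W$ is reached through branches. By (3), such a window does not belong to a block occupied for $\rho$. Every other window meeting $W$ belongs to a block inside $W$. By (6), the windows of the blocks inside $W$ occupied for $\rho$ have total length at most

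$$\sum_{k<k'\le w}\delta\beta^{k'}N_{\rho,k'}(W)\le\delta|W|\Big(4A+7\sum_{i\ge0}2^{-i/2}\Big)\le\delta|W|(4A+24)\le\frac{|W|}8.$$

Level-$k$ blocks cover at least half of $W$ by Lemma 7, and $J$ has at most two resources. So the blocks available to $J$ cover at least $|W|/4$.

*Rounding.* Give each job $J$ of size level $k$ the uniform distribution on its available blocks. Each of them has probability at most $4\beta^k/|W_J|=4a_J$. The expectation of $N_{\rho,k}(I)$ is therefore at most the first term of (6).

Represent the option of placing $J$ in $B$ by a vector with coordinates $(\rho,I)$. Its entry is $\beta^{-(j-k)/2}$ if $J$ uses $\rho$ and $I\supseteq B$ has level $j$, and zero otherwise. At most one block of each level contains $B$, so the $\ell_1$-norm is at most $2\sum_{i\ge0}2^{-i/2}<7$. Lemma 1 gives a placement satisfying (6).

*Execution.* By (6) with $j=k$, each level-$k$ block receives at most $K=4A'+7$ jobs per resource. Color the jobs of the block greedily with at most $2K$ colors, so that jobs sharing a resource get different colors. Run the colors one after another in the block's window, allowing $\mu\beta^k/\sigma$ time for each. They fit at speed $\sigma=2K\mu/\delta$, which is $O(AA')$ by (1).

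If the windows of two distinct blocks overlap, the lower-level block lies in the window of the other. By availability, their jobs share no resource. The table thus respects all threads and groups. Every job runs inside its ticket, so chain order and deadlines are respected too. Early completions and absent instances only leave reserved time unused. ∎

If the instances of each callback must be processed in FIFO order, let every executed entry take the oldest pending one. This changes no completion count. Deadlines within a chain are ordered like its releases, so they are still met.

### E. Chains with Arbitrary Deadlines

**Theorem 2.** *Let $\Gamma$ have **arbitrary deadlines** and **arbitrary callback groups**. If Algorithm 1 rejects, $\Gamma$ is not feasible on $m$ threads. If it accepts, a time-triggered executor meets all deadlines on $m$ threads at speed $O(\log^2n)$. If $D_C\ge T_C$ for all chains, speed $O(\log^2L)$ suffices.*

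*Proof.* The first claim follows from Lemmas 4 and 6. Suppose the algorithm accepts. We construct tickets whose density bounds do not depend on $r$.

*Random tickets.* Consider one lane and one of its frames, of level $d$. Taking branches $h$ times gives $\Lambda$ blocks, which we call *cells* and number from left to right. Choose an offset $\theta$ uniformly from $\{0,\dots,\Lambda/2-1\}$, independently for each lane and frame.

After skipping $\theta$ cells, give the jobs consecutive segments in chain order, with $2\cdot2^{w_J-d}\Lambda$ cells for job $J$. By (4), the segments fit. Let $W_J$ be the first level-$w_J$ block reached through branches whose cells all lie in the segment of $J$.

Any particular block is $W_J$ with probability at most $2\cdot2^{w_J-d}$. By (5), an item of weight $u$ therefore contributes at most $u/32$ to the expected density at any given time.

*Simultaneous bounds.* For a resource $\rho$ and $i\ge0$, let *band $i$* consist of the jobs on $\rho$ whose frame level satisfies $ih<d-x_\rho\le(i+1)h$. By (3), the bands contain all jobs on $\rho$. Tickets in band $i$ have level above $x_\rho+(i-1)h$. Together with (5), this gives $a_J\le2^{1-i}$.

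For each block $B$ of level above $x_\rho+(i-1)h$, let $Y_{\rho,i,B}$ be the sum of $a_J$ over the jobs of band $i$ with $W_J\supseteq B$. Its expectation is at most $u_i/32$, where $u_i$ is the weight of the items in the band. The tickets controlled by one offset are disjoint, so that offset contributes at most $2^{1-i}$.

An offset affects at most $2L$ resources and one band on each. It affects only blocks $B$ inside its frame with level above $d-2h$. There are at most $\sum_{j=0}^{2h-1}\beta^j\le4\Lambda^2$ such blocks. So it occurs in at most $8L\Lambda^2\le\Lambda^3$ sums. Lemma 2 gives offsets with

$$Y_{\rho,i,B}\le\frac{3u_i}{32}+6\cdot2^{1-i}\ln\Lambda\qquad\text{for all }\rho,i,B.$$

At time $t$, the density of band $i$ is either zero or $Y_{\rho,i,B}$, where $B$ is the smallest ticket of the band that contains $t$. Summing over $i$ and using (R3),

$$\sum_kf_{\rho,k}(t)\le\gamma+17h.$$

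Lemma 8 with $A=A'=\gamma+17h$ gives speed $O((\gamma+\log L)^2)$. ∎

In particular, chains of bounded length with $D_C\ge T_C$ admit a constant speedup factor, however long their callbacks are compared with other chains' deadlines.

### F. A Logarithmic Bound for Simple Chains

For simple chains, we can make $A'$ constant. We shift runs of consecutive callbacks by vector balancing, as [16] does for flow shops. Here the errors must also be controlled across periods and nested windows.

**Theorem 3.** *Suppose all chains are **simple** and have $D_C\ge T_C$. If (N1)–(N4) hold, in particular if $\Gamma$ is feasible on $m$ threads, then a time-triggered executor meets all deadlines on $2m$ threads at speed $O(\log L)$. If every WCET is at most four times every deadline, $m$ threads suffice.*

*Proof.* *Threads.* Run step 2 of Algorithm 1 on whole lanes, without the thread limit. A lane has weight $E_C/D_C$, and its largest WCET is used in the scan condition.

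The total weight is at most twice the load of the set of all callbacks, hence at most $8m$ by (N4). So at most $2m/3$ threads reach weight $6\gamma=12$. Each remaining thread exhausted its scan. Take the largest callback of the first lane of each such thread. In reverse order, these callbacks form a tower of singletons, so there are at most $m$ of them. Under the additional assumption, only the last thread can have weight below 12, and $\lfloor2m/3\rfloor+1\le m$.

Properties (R1)–(R3) hold as before. For any ticket assignment, at most one ticket of a lane contains a given time. By (5), the total density on a thread is then at most 13. It remains to bound the densities on groups.

*Trees.* A *tree* consists of a top block or a window, together with all blocks reached from it through branches. Every block belongs to exactly one tree, and a ticket belongs to the tree of its frame. We treat each tree separately. If its root has level $j$, identify its level-$\ell$ blocks, in order, with the dyadic intervals of length $2^\ell$ in a virtual axis $[0,2^j)$.

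Put $c_J=a_J2^{w_J}$, so $c_J\le2^{k_J}$. A job with frame level $d$ starts with a *range* $[p_J,p_J+2^{d-1})$. We proceed in rounds indexed by decreasing integers $\ell$. A job is *active* in round $\ell$ if $w_J\le\ell\le d-2$. It then keeps one half of its range, of length $2^\ell$. The symbol $p_J$ always denotes the current left endpoint.

A job has *virtual density* $c_J$ divided by its range length, at each point of its range. By (5), this is initially at most $1/32$ of its item's weight. At the end it equals $a_J$.

*Runs and gaps.* For round $\ell$, give each active job mass $3^{k_J-\ell}\le1$. Scan the jobs of each lane and frame in chain order, and divide the active ones into *runs*. Close a run when its mass reaches 1, when the next job is inactive, or when the chain ends. Every run has mass below 2. The jobs of a run will all keep their left halves or all keep their right halves.

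The runs do not depend on positions. For a job $J$ with successor $J'$, let $g_J$ be the sum of $2^\ell$ over the rounds in which $J$ ends a run. Within one lane and frame, runs closed by mass contribute at most

$$\sum_J\sum_{\ell\ge w_J}2^\ell3^{w_J-\ell}=3\sum_J2^{w_J}$$

to $\sum_Jg_J$. Runs closed by an inactive successor contribute at most $\sum_J2^{w_J}$.

Initially, put the first job at the left end of its frame. Let $p_{J'}$ be the least multiple of $2^{w_{J'}}$ that is at least $p_J+2^{w_J}+g_J$. By (4), all these positions are within $6\sum_J2^{w_J}<2^{d-1}$ of the left end, so all ranges lie in the frame.

Over all rounds, $p_J$ advances by at most $g_J$ more than $p_{J'}$, and it remains a multiple of $2^{w_J}$. Thus the final ranges form a ticket assignment, whichever halves the runs choose.

*Choosing halves.* In round $\ell$, form one vector per run. Its coordinates are triples $(G,k,I)$, where $G$ is a group and $I$ is a dyadic interval with $2^k\le|I|\le2^\ell$. Write $s=\ell-k$. A job of the run with group $G$ and size level $k$ contributes

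$$c_J2^{-k}\big(3^s(s+1)\big)^{-1/2}$$

to each of the $s+1$ coordinates $(G,k,I)$ with $p_J\in I$.

Since the chain is simple, different jobs of a run use different coordinates. The squared norm of the vector is therefore at most the mass of the run, which is below 2. Lemma 3 gives signs for the runs, inherited by their jobs, such that for every coordinate

$$\Big|\sum_{J\text{ active in }G,\ k_J=k,\ p_J\in I}\varepsilon_Jc_J\Big|\le11\cdot2^k\sqrt{3^s(s+1)}.\tag{7}$$

Positive runs keep their right halves and negative runs their left halves. At a virtual point $y$, job $J$ changes the density by

$$\varepsilon_Jc_J2^{-\ell-1}\Big(\mathbf 1\big[y-2^{\ell+1}<p_J\le y-2^\ell\big]-\mathbf 1\big[y-2^\ell<p_J\le y\big]\Big),$$

where $p_J$ is its position before the round. Each indicator selects $2^s$ consecutive multiples of $2^k$. These can be partitioned using at most $2(s+1)$ dyadic intervals. By (7), the virtual density of $(G,k)$ changes at every point by at most

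$$\zeta_s=22(s+1)^{3/2}\big(\sqrt3/2\big)^s.$$

Both $\sum_s\zeta_s$ and $\sum_ss\,\zeta_s$ are finite.

*Real densities.* Fix a time $t$. The blocks containing $t$ pass through a sequence of trees and use pairwise disjoint ranges of levels in them. Truncate this sequence below all ticket levels. Consider a tree with level range $[i,j]$, and let $B$ be its level-$i$ block containing $t$.

The tickets of this tree that contain $t$ contain $B$, and they are final after round $i$. Their density for $(G,k)$ is thus at most the virtual density after round $i$, at a point of $B$, of the jobs with frame level in $[i,j]$. These jobs include all those active in rounds $\ell\ge i$. Their virtual density is at most $1/32$ of their items' weight, plus the errors of the rounds in $[i,j]$.

A job of $G$ with size level $k$ is active only if $\ell\ge\max(k,x_G-h)$, by (3) and (4). Let $u_{G,k}$ be the weight of the items of $G$ with size level $k$. Summing over the disjoint level ranges gives

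$$f_{G,k}(t)\le\frac{u_{G,k}}{32}+\sum_{\ell\ge\max(k,\,x_G-h)}\zeta_{\ell-k}.$$

This is $O(1)$. When we sum over $k\le x_G$, the first terms total $O(1)$. The errors for the $h+1$ levels $k\ge x_G-h$ total $O(h)$, and the remaining errors total at most $\sum_ss\,\zeta_s$. These bounds do not depend on $r$. Lemma 8 therefore applies with $A'=O(1)$ and $A=O(h)$. ∎

## VI. Evaluation of Tightness

We evaluate the bounds analytically. The next theorem shows that (N1)–(N4) leave a logarithmic gap. It uses a single simultaneous release, and so belongs to the line of job-shop lower bounds in [15], [16], [18]. The idea of chains with different frequencies comes from [15], [18]. We give a direct proof.

**Theorem 4.** *For all sufficiently large $L$, there are $m$ and a system of simple chains of length at most $L$, with $D_C=T_C$, that satisfies (N1)–(N4) but requires speed $\Omega(\log L)$ on any number of threads.*

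*Proof.* Let $q\ge2$ and $M=4^q$, and let $p$ be a prime with $M^4<p\le2M^4$.

A *gadget* has chains $1,\dots,q$. Chain $k$ has $4^{q-k}$ *long* callbacks of WCET $4^k$, each in its own group. Between consecutive long callbacks is a *checkpoint*. A gadget has fewer than $M$ long callbacks and fewer than $M$ checkpoints. Give each checkpoint a distinct slope in $\mathbb F_p$.

Take one copy of the gadget for each point of $\mathbb F_p^2$. In copy $a$, a checkpoint is a sequence of callbacks of WCET $1/(pM)$. It has one callback in each group of every other copy on the line through $a$ with the checkpoint's slope. Distinct lines through $a$ meet only at $a$, so all chains are simple.

Each chain has at most $2M^6$ callbacks. Each chain and each group has total WCET at most $2M$. Set all periods and deadlines to $2M$, and let $m$ be the number of chains. Then (N1)–(N4) hold, since every tower consists of one set.

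Release all chains at time 0, and suppose they finish before $qM/2$ at speed 1. The *core* of a long callback is its execution interval with one time unit removed from each end. Call a copy *bad* if one of its checkpoints $c$ executes entirely within the core of one of its long callbacks $o$. Color a bad copy by such a pair $(c,o)$ and the integer part of the start time of $o$. There are fewer than $p$ colors.

If all $p^2$ copies were bad, more than $p$ would share a color. Two of these, $a$ and $b$, would lie on one line with the slope of $c$. Their copies of $o$ start less than one time unit apart. So the callback $o$ of $b$ runs throughout checkpoint $c$ of $a$. But that checkpoint enters its group, a contradiction.

Hence some copy is not bad. In this copy, the core of a long callback of chain $k$ overlaps at most one long callback of each chain $k'<k$, as otherwise it would contain a checkpoint. For at least

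$$4^k-2-\sum_{k'=1}^{k-1}4^{k'}\ge4^k/2$$

time units, it therefore overlaps no long callback of a lower chain of the copy. These sets of times are disjoint for different long callbacks, and they total at least $qM/2$. This contradicts the assumed finishing time.

Meeting the deadline $2M$ thus requires speed at least $q/4$. Choose the largest $q$ with $2\cdot4^{6q}\le L$. ∎

Other efficient tests are also unlikely to reach a constant factor. Following [11], view a job shop with optimal makespan $\mathrm{OPT}$ as a system with one group per machine, one thread per chain, and common period and deadline $D$. Repeating an optimal schedule shows feasibility for $D\ge2\,\mathrm{OPT}$, while speed $\sigma$ is insufficient for $D<\mathrm{OPT}/\sigma$. A polynomial-time test with constant speedup would therefore approximate $\mathrm{OPT}$ within a constant. Under standard complexity assumptions, this is impossible [18].

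## VII. Conclusion

For independent sporadic chains on dedicated cores, a fixed dispatch table comes within a polylogarithmic speed factor of every online multi-threaded executor. A polynomial-time test certifies this for arbitrary deadlines and callback groups. No work-conserving executor has such a guarantee, whatever priorities it uses.

For general systems, a gap remains between $\Omega(\log L)$ and $O(\log^2n)$. We also do not know whether the extra threads in Theorem 3 can always be removed. Practical use would require smaller constants, compact tables, and an account of dispatch overheads and CPU reservations.
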